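\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fm}{\mathfrak m}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\begin{document}
\title{The exact local rate and critical step size\\ of perturbed amplitude flow}
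\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturbed Amplitude Flow (PAF) recovers $x\in\HH^n$ from Gaussian samples $b_j=|a_j^*x|$, $j=1,\dots,m$, by gradient descent on an amplitude loss smoothed with the perturbation $\sqrt\alpha\,b$. We determine how far its local convergence guarantee can be improved. Let $d=1$ for $\HH=\R$ and $d=2$ for $\HH=\C$, and let $m/(dn)\to\gamma$, where $\gamma$ satisfies an explicit lower bound ($\gamma\ge5.2$ suffices for all $\alpha\ge0.37$). We compute the best contraction factor $q$ on small balls of dimension-free radius. If $\alpha>\gamma^{d/2}$, the critical step size is $2d\gamma\alpha/(\gamma+\alpha)$, strictly below the stability limit given by the Hessian at $x$. Below the critical step size, from a generic nearby point independent of the measurements, and with $n\to\infty$ before the number of iterations, the error decays at the rate $\max\{q_0,q^{1+d/2}\}$, up to a correction that vanishes with the initial distance. Here $q_0$ is the rate predicted by the Hessian. The second term is caused by nearly vanishing measurements, and it dominates near the critical step size when $\alpha>\gamma^{d/2}$. Between the two step size limits these orbits are driven away from $x$, and after an arbitrarily fine fixed rounding of the data almost no orbit converges to a point near $x$.
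\end{abstract}

\section{Introduction}

\subsection{Problem Setup and Related Work}

\IEEEPARstart{P}{hase} retrieval asks for a signal $x\in\HH^n$, with $\HH=\R$ or $\C$, given the magnitudes
\[
b_j=|a_j^*x|,\qquad j=1,\dots,m.
\]
For Gaussian vectors $a_j$, many gradient methods converge linearly from a good initial guess. Examples are Wirtinger Flow \cite{wf}, its truncated version \cite{twf}, and the amplitude-based methods of \cite{taf,rwf}. Gao, Sun, Wang and Xu \cite{paf} introduced the \textbf{perturbed amplitude-based model}. With their perturbation $\sqrt\alpha\,b$, where $\alpha>0$, its loss is
\[
f(z)=\frac1m\sum_{j=1}^m\Big(\sqrt{|a_j^*z|^2+\alpha b_j^2}-\sqrt{1+\alpha}\,b_j\Big)^2 .
\]
Perturbed Amplitude Flow (PAF) is the iteration
\begin{equation}\label{eq:paf}
z_{k+1}=z_k-\mu\nabla f(z_k),\qquad
\nabla f(z)=\frac1m\sum_{j=1}^m\bigg(1-\frac{\sqrt{1+\alpha}\,b_j}{\sqrt{|a_j^*z|^2+\alpha b_j^2}}\bigg)a_ja_j^*z ,
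\end{equation}
where $\nabla f$ is the Wirtinger gradient. The main theorem of \cite{paf} says that for $0.37\le\alpha\le29$, $m\ge Cn$ and a small step size $\mu$, each step contracts the distance to $x$ inside the ball of relative radius $1/10$. The best factor obtained there is about $0.99994$. The authors observe much faster convergence in practice, and suggest that PAF may benefit from tolerating large steps. This raises two questions: how large can the step be, and what is the true rate?

The usual answer is to linearize at $x$. The Hessian there is proportional to $1/(1+\alpha)$. It therefore predicts that the admissible step size grows without bound in $\alpha$, and that the best rate does not depend on $\alpha$. We show that both predictions fail in high dimension.

Later work has gone in several directions. Cai, Huang, Li and Wang \cite{chlw} proved that related perturbed models have no spurious local minima when $m\ge Cn$. Local minima at a fixed ratio $m/n$ are counted by Kac--Rice methods in \cite{ms,mbb}. Chandrasekher, Pananjady and Thrampoulidis \cite{cpt} obtained sharp rates when fresh samples are drawn at each step. When the samples are reused, any fixed number of steps is described by dynamical mean field equations \cite{ccm}. Chen and Shen \cite{cs} proved exponential convergence of these equations once the iterates enter a benign region, and Han \cite{han} studied long trajectories of nonconvex gradient descent. To our knowledge, these works identify neither the critical step size nor the rate found below.

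The work closest in spirit is that of Liu, Wang and Wu \cite{lww}. They showed that one unusually \emph{large} measurement destroys one-point convexity of the quartic loss at adversarially chosen points near $x$ when $m=o(n\log n)$. In our setting the obstruction comes from unusually \emph{small} measurements. It occurs although the curvature remains positive, and it affects ordinary orbits as well as adversarial points.

\subsection{Our Contribution: Three Different Rates}

Put $d=1$ if $\HH=\R$ and $d=2$ if $\HH=\C$. We fix $\alpha,\mu>0$ and let $n\to\infty$ with $m/(dn)\to\gamma$. Throughout the paper we assume
\begin{equation}\label{eq:A}
\sqrt\gamma\ge1+\kappa,\qquad \kappa:=(1+\alpha)\big(\sqrt{1+1/\alpha}-1\big).
\end{equation}
The number $\kappa$ decreases to $1/2$ as $\alpha$ grows. Condition \eqref{eq:A} holds for all $\alpha\ge0.37$ if $\gamma\ge5.2$, and for all $\alpha\ge\sqrt\gamma$ if $\gamma\ge3$. Define
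\[
\Lambda(s)=\frac{(1+s)(\gamma+s)}{\gamma s},\qquad
\lambda_-=(1-\gamma^{-1/2})^2,\qquad
\lambda_+=\Lambda(\gamma^{d/2}),\qquad
\lambda_*=\Lambda\big(\max\{\alpha,\gamma^{d/2}\}\big).
\]
Since $\Lambda$ increases on $[\sqrt\gamma,\infty)$, we have $\lambda_*\ge\lambda_+$. With $\eta=\mu/(d(1+\alpha))$ and $p=1+d/2$, set
\begin{equation}\label{eq:rates}
q_0=\max\{1-\eta\lambda_-,\ \eta\lambda_+-1\},\qquad
q=\max\{1-\eta\lambda_-,\ \eta\lambda_*-1\},\qquad
\hat q=\max\{q_0,\ q^{\,p}\}.
\end{equation}
The number $q_0$ is the limiting rate of the linearized iteration. We have $q_0<1$ exactly when $\mu<\mu_0:=2d(1+\alpha)/\lambda_+$, and $q<1$ exactly when $\mu<\mu_*:=2d(1+\alpha)/\lambda_*$. If $\alpha\le\gamma^{d/2}$, then $\mu_*=\mu_0$. Otherwise
\[
\mu_*=\frac{2d\gamma\alpha}{\gamma+\alpha}<\mu_0 .
\]
In particular $\mu_*<2d\gamma=\lim 2m/n$, however large $\alpha$ is. We prove the following.

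\begin{enumerate}
\item \emph{The best uniform guarantee} (Theorem \ref{thm:unif}). The optimal contraction factor on small balls of dimension-free radius is $q$. So a theorem of the form proved in \cite{paf} holds for $\mu<\mu_*$ with some radius, and fails for $\mu>\mu_*$ with every radius.

\item \emph{The rate that is actually attained} (Theorem \ref{thm:rate}, our main result). Let $\mu<\mu_*$. From a generic nearby point that is independent of the measurements, the error decays at the rate $\hat q$, up to a correction that vanishes with the initial distance. Here $n\to\infty$ before $k\to\infty$. If $\alpha>\gamma^{d/2}$ and $\mu$ is close to $\mu_*$, then $q_0<\hat q<q$, and the rate is $q^{3/2}$ for real signals and $q^2$ for complex signals.

\item \emph{Failure despite linear stability} (Theorem \ref{thm:fail}). Let $\mu_*<\mu<\mu_0$. Then the same orbits are driven away from $x$. If the data are rounded to any sufficiently fine fixed grid, the starting points from which PAF converges to a point near $x$ form a null set.
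\end{enumerate}

The exponent $p$ has a simple explanation. When $b_j$ is much smaller than the error $|a_j^*(z-x)|$, the $j$th term of the loss is $1+\alpha$ times as curved as it is at $x$. For $\alpha>\gamma^{d/2}$, one such term creates an outlying eigenvalue $\lambda_*$, as in spiked covariance models \cite{bbp,bs}. For large steps, the error in this measurement then decays like $q^k$ until it reaches the size $b_j$. At time $k$ a fraction of order $\PP(b_j\le q^k)\asymp q^{dk}$ of the measurements is still in this state. Together they contribute $q^{dk/2}\cdot q^k$ to the error.

Our proof makes this picture rigorous through leave-one-out orbits, a device developed for nonconvex gradient descent in \cite{mwcc}. We do not compute the admissible radius. The statements about individual orbits also do not cover a spectral initializer computed from the same measurements, whereas Theorem \ref{thm:unif} and the statement about rounded data need no independence.

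\subsection{Notations}

The signal $x$ is deterministic with $\|x\|=1$. The $a_j$ are independent, with law $\mathcal N(0,I)$ if $d=1$ and $\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ if $d=2$. We write
\[
\dist(z,x)=\min_{\zeta\in\HH,\ |\zeta|=1}\|z-\zeta x\|,\qquad \cS_x(r)=\{z\in\HH^n:\dist(z,x)\le r\}.
\]
We regard $\HH$ and $\HH^n$ as real Euclidean spaces with $\ip{u,v}=\Re(u^*v)$. In particular $\Re$ is a symmetric operator on $\HH$. We put $x^\perp=\{v:x^*v=0\}$.

An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$ with all other parameters fixed, and $o_P(1)$ denotes convergence to zero in probability in the same limit. Positive constants $C,c$ may change from line to line. They may depend on $d,\gamma,\alpha,\mu$ and on the angle $\vartheta$ in \eqref{eq:init}. Unless indicated, they do not depend on $n$, on any radius, or on the number of iterations.

\section{Exact Analysis of Perturbed Amplitude Flow}\label{sec:main}

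\subsection{Initialization and Coordinates}

When we follow an individual orbit, we start it at
\begin{equation}\label{eq:init}
z_0=x+\rho\,(x\cos\vartheta+u\sin\vartheta),\qquad \sin\vartheta\cos\vartheta\ne0 .
\end{equation}
Here $\rho>0$ and $\vartheta$ are fixed, and $u\in x^\perp$ is any deterministic unit vector. Up to a global phase every point near $x$ has this form for some $\rho,\vartheta,u$. The condition on $\vartheta$ is what we mean by generic.

Multiplying $a_j$ by a unimodular scalar does not change \eqref{eq:paf}. We may therefore assume that $a_j=b_jx+g_j$, where $g_j$ is a standard Gaussian vector in $x^\perp$ independent of $b_j$. Near zero the density of $b_j$ is comparable to $b^{d-1}$. For $b>0$ and $y\in\HH$ let
\[
\psi_b(y)=(1+\alpha)\bigg(1-\frac{\sqrt{1+\alpha}\,b}{\sqrt{|b+y|^2+\alpha b^2}}\bigg)(b+y),
\]
and let $\psi_0(y)=(1+\alpha)y$. One step of PAF sends $x+h$ to $x+V(h)$, where
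\[
V(h)=h-\frac{\eta d}{m}\sum_{j=1}^m a_j\psi_{b_j}(a_j^*h).
\]

Next we remove the global phase. Let $\cE=\{h:\Im(x^*h)=0\}$, let $P$ be the orthogonal projection onto $\cE$, and let $\cB_r$ be the closed ball of radius $r$ about $0$ in $\cE$. For $x^*z\neq0$ put $\Pi(z)=z\,\overline{x^*z}/|x^*z|-x$. Then $\Pi(z)\in\cE$ and $\|\Pi(z)\|=\dist(z,x)$. Expanding the phase factor gives $\Pi(x+v)=Pv+Q(v)$, where $Q(0)=0$ and
\begin{equation}\label{eq:Q}
\|Q(v)-Q(\tilde v)\|\le C(\|v\|+\|\tilde v\|)\|v-\tilde v\|\qquad\text{for }\|v\|,\|\tilde v\|\le1/2 .
\end{equation}
The iteration commutes with unimodular scalars, so $h_k=\Pi(z_k)$ satisfies
\[
h_{k+1}=T(h_k),\qquad T(h):=PV(h)+Q(V(h)).
\]
We have $DT(0)=M:=I-\eta H$, where $H$ is the symmetric operator on $\cE$ with $\ip{h,Hh}=\frac dm\sum_j(\Re a_j^*h)^2$. By Lemma \ref{lem:spec}, $\|M\|=q_0+o_P(1)$.

Let $\cA$ be the event that $\sum_j|a_j^*v|^2\le4m\|v\|^2$ for all $v$. It holds w.h.p. and implies $\|a_j\|\le2\sqrt m$. On $\cA$ the map $V$ is $C$-Lipschitz by Lemma \ref{lem:psi}. Fix a constant $\bar r\le1/2$ such that, on $\cA$, we have $\|V(h)\|\le1/2$ for $h\in\cB_{\bar r}$. It is convenient to redefine $T(h)=T(\bar rh/\|h\|)$ for $\|h\|>\bar r$, and to set $h_k=0$ outside $\cA$. Then $h_k$ is always bounded. We only draw conclusions about orbits that w.h.p. stay in $\cB_{\bar r}$ up to the time considered, so this convention does not affect the results.

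\subsection{Gradient Descent Iteration}

The theorems rest on four lemmas, which are proved in Section \ref{sec:proofs}. Put $\nu=1/36$.

\begin{lemma}\label{lem:lip}
For each fixed $r\in(0,\bar r]$, w.h.p. the map $T$ is $(q+Cr^\nu)$-Lipschitz on $\cB_r$.
\end{lemma}

The second lemma supplies a direction in which the factor $q$ is attained. By \emph{PAF with data rounded to precision $\Delta$} we mean \eqref{eq:paf} with each $b_j$ replaced by the nearest multiple $\hat b_j$ of $\Delta$. A term with $\hat b_j=0$ is read as $a_ja_j^*z$. Let $J_\Delta(z)$ be the real Jacobian of this update. It is a symmetric operator.

\begin{lemma}\label{lem:mode}
Suppose $q>q_0$. There is a random unit vector $v\in\cE$ such that, for fixed $0<\Delta\le r\le\bar r$, w.h.p.
\[
\|T(rv)+qrv\|\le Cr^{9/8}\qquad\text{and}\qquad
\sup_{h\in\cB_r}\ip{v,J_\Delta(x+h)v}\le-q+Cr^{1/4}.
\]
\end{lemma}

The other two lemmas concern the orbit started at \eqref{eq:init}. We call numbers $r_0,\dots,r_K\in(0,\bar r/2]$, independent of $n$, an \emph{envelope} if
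\[
\Sigma:=\sum_{k=0}^K r_k^\nu\le1\qquad\text{and w.h.p. } \|h_k\|\le r_k\text{ for all }k\le K .
\]
Let $L_k=q+C(2r_k)^\nu$ be the Lipschitz constant on $\cB_{2r_k}$ given by Lemma \ref{lem:lip}. The condition $\Sigma\le1$ alone implies
\begin{equation}\label{eq:prod}
L_sL_{s+1}\cdots L_{k-1}\le e^{C\Sigma}q^{k-s}\le Cq^{k-s}\qquad(s\le k\le K).
\end{equation}
If $q<1$ and $\rho$ is small, induction on $k$ shows that $r_k=2\rho q^k$ is an envelope for every $K$, with $\Sigma\le C\rho^\nu$.

\begin{lemma}\label{lem:nonlin}
For all sufficiently small $\rho$ and each fixed $k$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $q<1$ and $\delta>0$, then $\|h_{k+1}-Mh_k\|\le C_\delta\,\rho^{5/4}(q^p+\delta)^k$.
\item[(b)] If $q_0<1$, then $\|T(M^kh_0)-M^{k+1}h_0\|\le C\omega$, where $\omega=\rho^p(\log(1/\rho))^{(d-1)/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:excite}
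Suppose $q>q_0$ and $q\ne1$. There are constants $k_0$ and $c_0\in(0,1)$ with the following property. Let $K\ge k_0$, suppose there is an envelope $r_0,\dots,r_K$ with $\Sigma\le c_0$, and suppose that w.h.p.
\begin{equation}\label{eq:close}
\sum_{s=0}^Kq^{-s}\|h_s-M^sh_0\|\le c_0\rho .
\end{equation}
Then w.h.p. $\|h_K\|\ge c\,\rho^p\,q^K\min\{1,q^K\}^{d/2}$.
\end{lemma}

We first identify the best possible form of the guarantee in \cite{paf}.

\begin{theorem}\label{thm:unif}
Assume \eqref{eq:A} and let $\ep>0$. There is $r>0$, independent of $n$, such that w.h.p.
\[
\dist(z-\mu\nabla f(z),x)\le(q+\ep)\dist(z,x)\qquad\text{for all }z\in\cS_x(r).
\]
Conversely, for every fixed $r>0$, w.h.p. some $z\in\cS_x(r)$ has $\dist(z-\mu\nabla f(z),x)>(q-\ep)\dist(z,x)$.
\end{theorem}

\begin{IEEEproof}
The first claim follows from Lemma \ref{lem:lip} and $T(0)=0$. If $q=q_0$, the second follows from $\|DT(0)\|=q_0+o_P(1)$. If $q>q_0$, take $z=x+tv$ with $v$ from Lemma \ref{lem:mode} and a sufficiently small fixed $t\le r$.
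\end{IEEEproof}

Our main theorem shows that an individual orbit need not follow either $q$ or $q_0$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:A} and $\mu<\mu_*$. Let $\hat q=\max\{q_0,q^{1+d/2}\}$ and $\ep\in(0,\hat q)$. There are $\rho_\ep,c_\ep,C_\ep>0$ such that, for each fixed $\rho\in(0,\rho_\ep]$ and each fixed $k\ge0$, the iterates started at \eqref{eq:init} satisfy w.h.p.
\[
c_\ep\,\rho^{1+d/2}(\hat q-\ep)^k\le\dist(z_k,x)\le C_\ep\,\rho\,(\hat q+\ep)^k .
\]
\end{theorem}

\begin{IEEEproof}
Let $\delta\in(0,\ep/2)$ be small, and allow constants to depend on $\ep$ and $\delta$. Put $N_k=h_{k+1}-Mh_k$. Then $h_k-M^kh_0=\sum_{s<k}M^{k-1-s}N_s$. Since $\|M\|\le q_0+\delta$ w.h.p., Lemma \ref{lem:nonlin}(a) gives
\begin{equation}\label{eq:duhamel}
\|h_k-M^kh_0\|\le C\rho^{5/4}(\hat q+2\delta)^k .
\end{equation}
This proves the upper bound. For the lower bound we distinguish two cases.

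\emph{Case 1: $q^p\ge q_0$.} Then $q>\hat q=q^p\ge q_0$. Choose $\delta$ with $\hat q+2\delta<q$. By \eqref{eq:duhamel}, the sum in \eqref{eq:close} is at most $C\rho^{5/4}$. So for small $\rho$, Lemma \ref{lem:excite} applies with the envelope $2\rho q^k$ and gives $\|h_k\|\ge c\rho^pq^{pk}$ for $k\ge k_0$. The norms $\|h_k\|$ decrease by Lemma \ref{lem:lip}, so the bound extends to $k<k_0$ with a smaller $c$.

\emph{Case 2: $q^p<q_0$.} Choose $\delta$ and $t$ with $\max\{q^p+\delta,q_0-\ep\}<t<q_0$. Let $P_t$ be the spectral projection of $M$ onto its eigenvalues of modulus at least $t$. Then $\|P_th_{k+1}\|\ge t\|P_th_k\|-\|N_k\|$, and therefore
\[
\|h_k\|\ge t^k\Big(\|P_th_0\|-\sum_{s<k}t^{-s-1}\|N_s\|\Big)\ge t^k\big(\|P_th_0\|-C\rho^{5/4}\big).
\]
It remains to show that $\|P_th_0\|\ge c\rho$. Take a continuous $\varphi:\R\to[0,1]$ that vanishes where $|1-\eta\lambda|\le t$ and equals one where $|1-\eta\lambda|\ge(t+q_0)/2$. With the measure $\sigma$ of Lemma \ref{lem:spec},
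\[
\rho^{-2}\|P_th_0\|^2\ge\rho^{-2}\ip{h_0,\varphi(H)h_0}
=\cos^2\vartheta\,\ip{x,\varphi(H)x}+\gamma\sin^2\vartheta\int\varphi\,d\sigma+o_P(1).
\]
The integral is positive if $|1-\eta\lambda|=q_0$ at an endpoint of the support of $\sigma$. Otherwise $d=2$ and $q_0=\eta\lambda_+-1$. In that case the top eigenvalue of $H$ tends to $\lambda_+$, while the Rayleigh quotient of $H$ on $x^\perp$ is at most $\Lambda(\sqrt\gamma)+o_P(1)$, and $\Lambda(\sqrt\gamma)<\lambda_+$. Hence the top unit eigenvector has inner product at least $c$ in modulus with $x$. This gives $\ip{x,\varphi(H)x}\ge c^2$ w.h.p.
\end{IEEEproof}

\begin{remark}
For fixed $n$, an orbit that converges to $x$ has asymptotic rate at most $\|M\|=q_0+o_P(1)$. So when $q^p>q_0$, the limits $n\to\infty$ and $k\to\infty$ do not commute.
\end{remark}

\subsection{Beyond the Critical Step Size}

For $\mu_*<\mu<\mu_0$ the signal is w.h.p. still an attracting fixed point, up to the global phase. The algorithm nevertheless fails.

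\begin{theorem}\label{thm:fail}
Assume \eqref{eq:A}, $\alpha>\gamma^{d/2}$ and $\mu_*<\mu<\mu_0$.
\begin{enumerate}
\item[(a)] For each sufficiently small fixed $\rho>0$ there is $K\le C\log(1/\rho)$ such that the iterates started at \eqref{eq:init} satisfy w.h.p.
\[
\dist(z_K,x)\ge c\quad(\HH=\R),\qquad \dist(z_K,x)\ge c/\sqrt{\log(1/\rho)}\quad(\HH=\C).
\]
\item[(b)] There is a constant $r>0$ such that the following holds w.h.p. for each fixed $\Delta\in(0,r]$. For PAF with data rounded to precision $\Delta$, the set of $z_0\in\HH^n$ whose iterates converge to a point of $\cS_x(r)$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Here $q_0<1<q$.

(a) Let $q_2=(1+q_0)/2$, so that $\|M\|\le q_2$ w.h.p. For constants $C_1,c_1$ to be chosen, put $r_k=\rho q_2^k+C_1\omega q^k$, and let $K$ be the largest integer with $\omega q^K\le c_1$. Given $C_1$, we can take $c_1$ and $\rho$ so small that $\Sigma\le c_0$, that $K\ge k_0$, and that $r_k\le\bar r/2$ for $k\le K$.

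We show by induction that $D_k:=\|h_k-M^kh_0\|\le C_1\omega q^k$ for $k\le K$. Suppose this holds for all $s<k$. Then $h_s$ and $M^sh_0$ lie in $\cB_{r_s}$, so Lemmas \ref{lem:lip} and \ref{lem:nonlin}(b) give $D_{s+1}\le L_sD_s+C\omega$. Since $D_0=0$ and $q>1$, \eqref{eq:prod} yields $D_k\le C\omega q^k$. This constant does not depend on $C_1$ or $c_1$, and we take it as $C_1$.

Thus $(r_k)$ is an envelope. The sum in \eqref{eq:close} is at most $C_1(K+1)\omega$, which is below $c_0\rho$ for small $\rho$. Lemma \ref{lem:excite} now gives $\|h_K\|\ge c\rho^pq^K\ge c\rho^p/\omega$.

(b) Choose $r$ so that $-q+Cr^{1/4}<-1$ in Lemma \ref{lem:mode}. By phase invariance, w.h.p. $J_\Delta(z)$ has an eigenvalue below $-1$ at every $z\in\cS_x(r)$. The rest is the usual stable manifold argument \cite{lsjr,azs}, which we include because the update need not be invertible.

Let $z_\infty\in\cS_x(r)$ be a fixed point. Split each vector as $e=e_u+e_c$, where $e_u$ lies in the span of the eigenvectors of $J_\Delta(z_\infty)$ with eigenvalues of modulus greater than one, and $e_c$ is orthogonal to this span. Let $1+8\delta$ be the least such modulus. Choose a closed ball around $z_\infty$ on which $\|J_\Delta-J_\Delta(z_\infty)\|\le\delta$. If two points of this ball have difference $e$ with $\|e_c\|\le\|e_u\|$, then their images have difference $e^+$ with
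\[
\|e_c^+\|\le(1+2\delta)\|e_u\|,\qquad \|e_u^+\|\ge(1+6\delta)\|e_u\| .
\]
So the closed set of points whose orbits never leave the ball meets each translate of the expanding subspace at most once. By Fubini's theorem it is null. The interiors of finitely many such balls cover the fixed points in $\cS_x(r)$. Hence every orbit that converges to a point of $\cS_x(r)$ eventually enters one of finitely many null sets.

Finally, the update is real analytic. Along a generic ray to infinity its Jacobian tends to $I-\frac\mu m\sum_ja_ja_j^*$, which is almost surely invertible. The Jacobian is therefore invertible almost everywhere, and preimages of null sets are null.
\end{IEEEproof}

\section{Numerical Examples}

The numbers in this section are evaluations of \eqref{eq:rates}, not simulations. Minimizing over $\mu$ gives
\[
\min_\mu q=\frac{\lambda_*-\lambda_-}{\lambda_*+\lambda_-}.
\]
Among the $\alpha$ allowed by \eqref{eq:A}, this is smallest exactly when $\alpha\le\gamma^{d/2}$, provided such values are allowed. It then equals $2\sqrt\gamma/(1+\gamma)$ for real signals and $(1+\sqrt\gamma)^2/(3\gamma-2\sqrt\gamma+3)$ for complex signals. In this range a larger $\alpha$ permits a larger step, but gives no better rate.

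A much larger $\alpha$ is harmful. For every $\mu<\mu_*$ we have
\[
\hat q\ge1-\eta\lambda_->1-2\lambda_-/\lambda_*\ge1-2\gamma/\alpha .
\]
Thus the upper limit $29$ in \cite{paf} can be removed, at the cost of a smaller radius, but at a fixed oversampling ratio no rate is uniform in $\alpha$.

Table \ref{tab} shows examples with $\alpha$ inside the range of \cite{paf}. Its first four rows pass through four regimes: all rates agree; only the uniform factor is worse; all three differ; and the algorithm fails although the Hessian predicts fast convergence.

\begin{table}[h]
\centering
\caption{Hessian rate $q_0$, attained rate $\hat q$ and uniform factor $q$.}\label{tab}
\begin{tabular}{ccccccccc}
\toprule
$\HH$&$m/n$&$\alpha$&$\mu_*$&$\mu_0$&$\mu$&$q_0$&$\hat q$&$q$\\
\midrule
$\R$&16&16&16&21.76&12&0.603&0.603&0.603\\
$\R$&16&16&16&21.76&13&0.570&0.570&0.625\\
$\R$&16&16&16&21.76&15&0.504&0.818&0.875\\
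$\R$&16&16&16&21.76&17&0.563&driven away&1.125\\
$\C$&8&12&12&20.8&11.9&0.886&0.967&0.983\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Main Lemmas in Section \ref{sec:main}}\label{sec:proofs}

The measure $\sigma$ and its Stieltjes transform $\fg$ are defined in the Appendix.

\subsection{Proof of Lemma \ref{lem:lip}}

\begin{IEEEproof}
We may assume that $r$ is small. We have $\min\{1,|y|/b\}\le\mathbf 1_{\{b\le\sqrt r\}}+|y|/\sqrt r$. The law of large numbers and the event $\cA$ therefore give, w.h.p.,
\begin{equation}\label{eq:few}
\sup_{h\in\cB_r}\frac1m\sum_{j=1}^m\min\Big\{1,\frac{|a_j^*h|+r}{b_j}\Big\}\le C\sqrt r .
\end{equation}
By \eqref{eq:Q}, the map $Q\circ V$ is $Cr$-Lipschitz on $\cB_r$. The derivative of $PV$ at $h$ is $I-\eta H_h$, where
\[
\ip{e,H_he}=\frac dm\sum_j\ip{a_j^*e,W_j\,a_j^*e},\qquad W_j=D\psi_{b_j}(a_j^*h).
\]
So it suffices to show that the spectrum of $H_h$ lies in $[\lambda_--Cr^\nu,\lambda_*+Cr^\nu]$ for all $h\in\cB_r$.

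Put $\beta=r^{1/4}$, $\delta=\beta^{1/3}$ and $\ep=\delta^{1/3}=r^\nu$. By \eqref{eq:few} and Lemma \ref{lem:psi}, the set $S=\{j:\|W_j-\Re\|>\beta\}$ has at most $C\beta m$ elements, and
\begin{equation}\label{eq:sandwich}
H^S-\kappa B_S-C\beta\preceq H_h\preceq H^S+(1+\alpha)B_S+C\beta .
\end{equation}
Here $H^S$ is $H$ with the terms in $S$ deleted, and $\ip{e,B_Se}=\frac dm\sum_{j\in S}|a_j^*e|^2$. There are at most $\exp(Cm\beta\log(1/\beta))$ sets of this size, and $\beta\log(1/\beta)/\delta^2\to0$ as $r\to0$. Thus an estimate that fails with probability $Ce^{-c\delta^2m}$ for each fixed $S$ holds w.h.p. for all these sets simultaneously. We use three such estimates.

First, Gaussian concentration gives $\sum_{j\in S}b_j^2\le C\delta^2m$.

Second, $H^S\succeq\lambda_--C\delta$. To see this, write $mH^S=X^\top X$ as in the proof of Lemma \ref{lem:spec}. The law of $X^\top X$ depends on the first column of $X$ only through its length. The squared length is $\chi^2_{d(m-|S|)}$, which stochastically dominates $\chi^2_{m-|S|}$. Lengthening a column does not decrease the least singular value. So the bound for standard Gaussian matrices \cite[Cor.~5.35]{ver} applies: the least singular value of $X$ is at least $\sqrt{m-|S|}-\sqrt{\dim\cE}-\delta\sqrt m$, except with probability $2e^{-\delta^2m/2}$.

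For the third estimate, let $\lambda$ be either $\lambda_*+\ep$ or $\lambda_--\ep$, and put $R=|\lambda-H^S|^{-1}$. The second estimate and $H^S\preceq H$ give $\|R\|\le2/\ep$. Interlacing and Lemma \ref{lem:spec} give $\frac1m\tr R\le|\fg(\lambda)|+C\beta/\ep$. Both hold w.h.p. for all $S$. For a fixed unit vector $w\in\HH^S$, the vector $\zeta_w=\sqrt d\sum_{j\in S}w_jg_j$ has independent standard real coordinates in $x^\perp$ and is independent of $R$. Conditionally on $R$ with $\|R\|\le2/\ep$, Bernstein's inequality gives
\[
\big|\ip{\zeta_w,R\zeta_w}-\tr R\big|\le Cm\delta/\ep
\]
except with probability $2e^{-c\delta^2m}$. Since $\ip{\zeta_w,R\zeta_w}$ is a real quadratic form in $w$, a $1/4$-net of size $9^{d|S|}$ extends this to all unit $w$. By the first estimate, $\sqrt d\,P\sum_{j\in S}w_ja_j$ is within $C\delta\sqrt m$ of $\zeta_w$. Consequently
\[
\|R^{1/2}B_SR^{1/2}\|=\sup_{\|w\|=1}\frac dm\Big\|R^{1/2}P\sum_{j\in S}w_ja_j\Big\|^2
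\le|\fg(\lambda)|+C\delta/\ep=|\fg(\lambda)|+C\ep^2 .
\]

Outside the support of $\sigma$, $|\fg'|$ is bounded below on bounded subsets of $\R$. Hence \eqref{eq:g} and \eqref{eq:A} give
\[
|\fg(\lambda_*+\ep)|\le\frac1{1+\alpha}-c\ep,\qquad
|\fg(\lambda_--\ep)|\le\frac1{\sqrt\gamma-1}-c\ep\le\frac1\kappa-c\ep .
\]
For small $r$ we conclude that $(1+\alpha)B_S\preceq\lambda_*+\ep-H^S$ and $\kappa B_S\preceq H^S-\lambda_-+\ep$. Substituting these into \eqref{eq:sandwich} completes the proof.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:mode}}

From now on a prime means that the first measurement is deleted while the factor $1/m$ is kept. This defines $V',T',H',M'$. For $y\in\HH$ and $e\in\cE$ put
\[
Uy=P(a_1y),\qquad [e]=\|e\|+\Big(\frac1m\sum_{j\ge2}|a_j^*e|^4\Big)^{1/4}.
\]
We record two estimates. Let $h\in\cB_{\bar r}$ and $y=a_1^*h$. Since $V(h)-V'(h)=-\frac{\eta d}ma_1\psi_{b_1}(y)$, Lemma \ref{lem:psi} and \eqref{eq:Q} give, on $\cA$,
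\begin{equation}\label{eq:diff}
\|T(h)-T'(h)\|\le\frac{C|y|}{\sqrt m},\qquad
\Big\|T(h)-T'(h)+\frac\mu mUy\Big\|\le\frac{C(b_1+\|h\||y|)}{\sqrt m}.
\end{equation}
The first bound extends to all $h\in\cE$ by our convention. Next, for fixed $r\le\bar r$, w.h.p.
\begin{equation}\label{eq:lin}
\|T'(h+e)-T'(h)-M'e\|\le Cr^{1/8}[e]\qquad\text{whenever }h,h+e\in\cB_r .
\end{equation}
Indeed, let $W_j=\int_0^1D\psi_{b_j}(a_j^*(h+te))\,dt$. The left side is at most
\[
C\Big(\frac1m\sum_{j\ge2}\|W_j-\Re\|^2|a_j^*e|^2\Big)^{1/2}+Cr\|e\| .
\]
By \eqref{eq:few} we have $\frac1m\sum_j\|W_j-\Re\|^4\le C\sqrt r$, so \eqref{eq:lin} follows from the Cauchy--Schwarz inequality.

\begin{IEEEproof}[Proof of Lemma \ref{lem:mode}]
Since $q>q_0$, we have $\lambda_*=\Lambda(\alpha)>\lambda_+$ and $q=\eta\lambda_*-1$. For this proof only, relabel the measurements so that $b_1$ is the smallest. Then $b_1=o_P(1)$, and $g_1$ is still independent of $b_1,a_2,\dots,a_m$.

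Put $B=(\lambda_*-H')^{-1}$ and $w=Ba_1$. The operator $H-H'$ is positive and has rank one. So $\|B\|\le C$ w.h.p. and $\frac1m\tr B\to\fg(\lambda_*)=1/(1+\alpha)$ in probability. By Lemma \ref{lem:fresh}, w.h.p. $c\sqrt m\le\|w\|\le[w]\le C\sqrt m$, and $\frac\mu m\,a_1^*w=\eta+o_P(1)$. Also $M'w=-qw+\eta a_1$. Hence $v=w/\|w\|$ satisfies
\begin{equation}\label{eq:eig}
[v]\le C\ \text{ w.h.p.},\qquad \Big\|M'v-\frac\mu mU(a_1^*v)+qv\Big\|=o_P(1).
\end{equation}
The first claim follows from \eqref{eq:eig}, from \eqref{eq:diff} with $h=rv$, and from \eqref{eq:lin} with $h=0$ and $e=rv$.

For the second claim, note that
\[
\ip{v,J_\Delta(x+h)v}=1-\frac{\eta d}m\sum_j\ip{a_j^*v,W_j\,a_j^*v},\qquad W_j=D\psi_{\hat b_j}(a_j^*h+b_j-\hat b_j).
\]
W.h.p. $\hat b_1=0$, and then $W_1=(1+\alpha)I$. For every $j$ we have $\|W_j-\Re\|\le C\min\{1,(|a_j^*h|+\Delta)/b_j\}$. This is trivial if $b_j<\Delta$, and otherwise it follows from Lemma \ref{lem:psi} and $\hat b_j\ge b_j/2$. By \eqref{eq:few} and Cauchy--Schwarz, replacing $W_j$ by $\Re$ for all $j\ge2$ changes the expression by at most $Cr^{1/4}[v]^2$. After this replacement it equals $-q+o_P(1)$ by \eqref{eq:eig}.
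\end{IEEEproof}

\subsection{The Response of a Single Measurement}

We return to the original labels. Let $\cF$ be the $\sigma$-field generated by $a_2,\dots,a_m$. Let $h_k'$ be the orbit of $h_0$ under $T'$, set to zero if the analogue of $\cA$ for $a_2,\dots,a_m$ fails. It is bounded and $\cF$-measurable. Put
\[
y_k=a_1^*h_k,\qquad \xi_k=a_1^*h_k'=b_1\ip{x,h_k'}+g_1^*h_k',\qquad \Xi_k=\sum_{s\le k}q^{-s}|\xi_s| .
\]
Given $\cF$ and $b_1$, the $\xi_k$ are jointly Gaussian. On $\cA$ the map $T$ is $C$-Lipschitz, so \eqref{eq:diff} and induction give
\begin{equation}\label{eq:crude}
\sqrt m\,\|h_k-h_k'\|+|y_k|\le C_k\sum_{s\le k}|\xi_s| .
\end{equation}
In particular $\|h_k-h'_k\|=o_P(1)$, and $\E|y_k|^4$ is bounded in $n$.

The next lemma describes $y_k$ with constants that do not depend on time. The recursion \eqref{eq:volterra} in its proof is a linear version of the effective one-sample process of mean field theory \cite{ccm}. We derive what we need directly.

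\begin{lemma}\label{lem:response}
Let $r_0,\dots,r_K$ be an envelope and let $k\le K$.
\begin{enumerate}
\item[(a)] W.h.p. $|y_k|\le Cq^k\,\Xi_k$.
\item[(b)] Suppose $q>q_0$ and $q\neq1$. Put $\fm_i=\int(1-\eta t)^i\,d\sigma(t)$, and define
\begin{equation}\label{eq:G}
G_0=1,\qquad G_{i+1}=-\frac\mu d\sum_{s=0}^iG_{i-s}\fm_s .
\end{equation}
Then $G_i/(-q)^i$ converges to a nonzero limit, and w.h.p.
\[
\Big|y_k-\sum_{s\le k}G_{k-s}\xi_s\Big|\le C\,\Sigma\,q^k\,\Xi_k+Cb_1\max\{1,q^k\}+o_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) W.h.p. both $h_s$ and $h_s'$ lie in $\cB_{2r_s}$ for all $s\le K$. By Lemma \ref{lem:lip} and \eqref{eq:diff},
\[
\|h_{s+1}-h'_{s+1}\|\le\|T(h_s)-T(h_s')\|+\|T(h_s')-T'(h_s')\|\le L_s\|h_s-h_s'\|+C|\xi_s|/\sqrt m .
\]
Now use \eqref{eq:prod} and $|y_k-\xi_k|\le2\sqrt m\,\|h_k-h_k'\|$.

(b) Summing \eqref{eq:G} gives, for small $\zeta\ne0$,
\[
\sum_{i\ge0}G_i\zeta^i=\frac1{1-(1+\alpha)\fg(\lambda)},\qquad\text{where } 1-\eta\lambda=1/\zeta .
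\]
For $|\zeta|<1/q_0$ the point $\lambda$ is outside the support of $\sigma$. The function $\fg$ is non-real off the real axis, is negative to the left of the support, and has negative derivative to the right of it. So by \eqref{eq:g} the denominator vanishes only at $\lambda=\lambda_*$, and this zero is simple. Thus the only singularity in the disc $|\zeta|<1/q_0$ is a simple pole at $\zeta=-1/q$. This proves the first assertion, and in particular $|G_i|\le Cq^i$.

Put $\tilde y_k=\sum_{s\le k}G_{k-s}\xi_s$. Then $|\tilde y_k|\le Cq^k\Xi_k$ and
\begin{equation}\label{eq:volterra}
\tilde y_k=\xi_k-\frac\mu d\sum_{s<k}\fm_{k-1-s}\,\tilde y_s .
\end{equation}
We approximate $h_k$ by $\tilde h_k=h_k'+e_k$, where
\[
e_k=-\frac\mu m\sum_{s<k}(M')^{k-1-s}U\tilde y_s .
\]
W.h.p. $\|M'\|\le q_1:=(q_0+q)/2<q$. So Lemmas \ref{lem:spec} and \ref{lem:fresh}, together with \eqref{eq:volterra}, give
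\begin{equation}\label{eq:ek}
a_1^*\tilde h_k=\tilde y_k+o_P(1),\qquad
\sqrt m\,[e_k]\le C\sum_{s<k}q_1^{k-1-s}|\tilde y_s|\le Cq^k\Xi_k .
\end{equation}
In particular $\tilde h_k\in\cB_{2r_k}$ w.h.p. Since $e_{k+1}=M'e_k-\frac\mu mU\tilde y_k$, we have
\[
T(\tilde h_k)-\tilde h_{k+1}=\Big(T'(h_k'+e_k)-T'(h_k')-M'e_k\Big)+\Big(T(\tilde h_k)-T'(\tilde h_k)+\frac\mu mU\tilde y_k\Big).
\]
Apply \eqref{eq:lin} to the first bracket and \eqref{eq:diff} to the second. With \eqref{eq:ek} this gives
\[
\sqrt m\,\|T(\tilde h_k)-\tilde h_{k+1}\|\le Cr_k^{1/8}q^k\Xi_k+Cb_1+o_P(1).
\]
As $\tilde h_0=h_0$, Lemma \ref{lem:lip} and \eqref{eq:prod} yield
\[
\sqrt m\,\|h_k-\tilde h_k\|\le C\sum_{s<k}q^{k-1-s}\big(r_s^{1/8}q^s\Xi_s+b_1\big)+o_P(1)
\le C\Sigma q^k\Xi_k+Cb_1\max\{1,q^k\}+o_P(1).
\]
The last step uses $q\ne1$. The claim follows from $\|a_1\|\le2\sqrt m$ and the first part of \eqref{eq:ek}.
\end{IEEEproof}

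\subsection{Proof of Lemma \ref{lem:nonlin}}

\begin{IEEEproof}
Let $F(y,b)=|\psi_b(y)-\Re y|$. By Lemma \ref{lem:psi}, $F$ is Lipschitz in $y$ and $F(y,b)\le C\min\{|y|,|y|^2/b\}$. On $\cA$, for $h\in\cB_{\bar r}$,
\begin{equation}\label{eq:TM}
\|T(h)-Mh\|\le C\Big(\frac1m\sum_jF(a_j^*h,b_j)^2\Big)^{1/2}+C\|h\|^2 .
\end{equation}

(a) Choose $t\in[5/4,p)$ with $q^t<q^p+\delta$. Then $F(y,b)\le C|y|^tb^{1-t}$. We use the envelope $r_s=2\rho q^s$. On the $\cF$-measurable event that $\|h_s'\|\le2r_s$ for all $s\le k$, the $L^4$ norm of $\Xi_k$ given $\cF$ and $b_1$ is at most $C(k+1)\rho(1+b_1)$. Lemma \ref{lem:response}(a) therefore gives
\[
\E\big[F(y_k,b_1)^2\mid\cF\big]\le C\big((k+1)\rho q^k\big)^{2t}\,\E\big[(1+b_1)^{2t}b_1^{2-2t}\big]+o_P(1).
\]
The exceptional event in that lemma contributes $o_P(1)$ because $\E|y_k|^4$ is bounded. The last expectation is finite because $2t-2<d$. By Lemma \ref{lem:average} and \eqref{eq:TM}, w.h.p.
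\[
\|h_{k+1}-Mh_k\|\le C_\delta\big((k+1)\rho q^k\big)^t\le C_\delta\,\rho^{5/4}(q^p+\delta)^k .
\]

(b) W.h.p. $\|M\|,\|M'\|\le q_2=(1+q_0)/2<1$. On $\cA$ we have $\|Mh-M'h\|\le C|a_1^*h|/\sqrt m$. So \eqref{eq:crude}, Lemma \ref{lem:average} and the proof of Lemma \ref{lem:response}(a) also apply to the linear orbit $M^kh_0$. The last of these gives, w.h.p.,
\[
|a_1^*M^kh_0|\le C\sum_{s\le k}q_2^{k-s}\,|a_1^*(M')^sh_0| .
\]
When $\|M'\|\le q_2$, the right side has $L^4$ norm at most $C\rho(1+b_1)$ given $\cF$ and $b_1$. By Lemma \ref{lem:average}, the average in \eqref{eq:TM} at $h=M^kh_0$ is then w.h.p. at most
\[
C\rho^2\,\PP(b_1\le\rho)+C\rho^4\,\E\big[(1+b_1)^4b_1^{-2}\mathbf 1_{\{b_1>\rho\}}\big]\le C\omega^2 .
\]
Since $\|M^kh_0\|^2\le\rho^2\le\omega$, the claim follows.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:excite}}

\begin{IEEEproof}
Put $w=\sum_{s\le K}G_{K-s}h_s'$. This vector is $\cF$-measurable, and $\sum_{s\le K}G_{K-s}\xi_s=a_1^*w$. We first show that $w$ is not small. By Lemma \ref{lem:spec}, $\ip{u,M^sh_0}=\rho\gamma\fm_s\sin\vartheta+o_P(1)$. Using \eqref{eq:G}, \eqref{eq:close} and $\|h_s-h_s'\|=o_P(1)$, we obtain
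\[
\Big|\ip{u,w}+\frac{d\gamma\rho\sin\vartheta}{\mu}\,G_{K+1}\Big|\le Cc_0\rho q^K+o_P(1).
\]
Choose $k_0$ so that $|G_{K+1}|\ge cq^K$ for all $K\ge k_0$. If $c_0$ is small enough, then w.h.p.
\begin{equation}\label{eq:good}
|\ip{u,w}|\ge c\rho q^K,\qquad \sum_{s\le K}q^{-s}\|h_s'\|\le C\rho ,
\end{equation}
with constants that do not depend on $c_0$. The second bound follows from \eqref{eq:close} and $\|M\|\le(q_0+q)/2<q$.

Let $\tau=c_0\rho\min\{1,q^K\}$. Condition on $\cF$ and $b_1$, and suppose that \eqref{eq:good} holds and $b_1\le\tau$. Then $a_1^*w$ is Gaussian with variance at least $(c\rho q^K)^2$. So $|a_1^*w|\ge c_2\rho q^K$ with probability at least $3/4$, for a constant $c_2>0$ independent of $c_0$. By Markov's inequality, $\Xi_K\le C\rho$ with probability at least $3/4$. When both events occur, the error in Lemma \ref{lem:response}(b) is at most $Cc_0\rho q^K+o_P(1)$. We fix $c_0$ so that $Cc_0\le c_2/4$. Then
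\[
\PP\big(b_1\le\tau,\ |y_K|\ge c_2\rho q^K/2\mid\cF\big)\ge\tfrac12\PP(b_1\le\tau)-o_P(1)\ge c\tau^d-o_P(1).
\]
Apply Lemma \ref{lem:average} with $F(y,b)=|y|\mathbf 1_{\{b\le\tau\}}$. It gives, w.h.p.,
\[
4\|h_K\|^2\ge\frac1m\sum_{j:\,b_j\le\tau}|a_j^*h_K|^2\ge c\,\tau^d\rho^2q^{2K}.
\]
Substituting the value of $\tau$ proves the lemma.
\end{IEEEproof}

\appendix[Auxiliary Lemmas]

\begin{alemma}\label{lem:psi}
For $b>0$ we have $\psi_b(0)=0$, the real derivative $D\psi_b(y)$ is symmetric, and
\[
-\kappa\preceq D\psi_b(y)\preceq1+\alpha,\qquad
\|D\psi_b(y)-\Re\|\le C\min\{1,|y|/b\},\qquad
|\psi_b(y)-(1+\alpha)y|\le Cb .
\]
\end{alemma}

\begin{IEEEproof}
Put $\zeta=b+y$ and $\ell=\sqrt{|\zeta|^2+\alpha b^2}$. The derivative has the eigenvalue $(1+\alpha)(1-\alpha\sqrt{1+\alpha}\,b^3/\ell^3)$ along $\zeta$. If $d=2$, it also has the eigenvalue $(1+\alpha)(1-\sqrt{1+\alpha}\,b/\ell)$ along $i\zeta$. Both lie in $[-\kappa,1+\alpha]$ because $\ell\ge\sqrt\alpha\,b$. At $y=0$ they equal $1$ and $0$, so $D\psi_b(0)=\Re$. The second bound follows because $\psi_b(y)=b\psi_1(y/b)$ and $\psi_1$ is smooth. The third follows from $|\zeta|\le\ell$.
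\end{IEEEproof}

Let $\sigma$ be $1/\gamma$ times the Marchenko--Pastur law with ratio $1/\gamma$. Its support is the interval $[\lambda_-,\Lambda(\sqrt\gamma)]$, and $\lambda_-=\Lambda(-\sqrt\gamma)$. Its transform $\fg(\lambda)=\int(\lambda-t)^{-1}d\sigma(t)$ is the branch of the Marchenko--Pastur equation $\lambda=1/(\gamma\fg)+1/(1-\fg)$ that vanishes at infinity \cite{bai}. In particular,
\begin{equation}\label{eq:g}
\fg(\Lambda(s))=\frac1{1+s}\qquad\text{for real $s$ with } |s|\ge\sqrt\gamma .
\end{equation}

\begin{alemma}\label{lem:spec}
The following limits hold in probability. The extreme eigenvalues of $H$ tend to $\lambda_-$ and $\lambda_+$. The top eigenvalue of the compression of $H$ to $x^\perp$ tends to $\Lambda(\sqrt\gamma)$. For continuous $\varphi$ and a deterministic unit vector $u\in x^\perp$,
\[
\frac1m\tr\varphi(H)\to\int\varphi\,d\sigma,\qquad \ip{u,\varphi(H)u}\to\gamma\int\varphi\,d\sigma,\qquad \ip{u,\varphi(H)x}\to0 .
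\]
The same holds if the first measurement is deleted.
\end{alemma}

\begin{IEEEproof}
In an orthonormal basis of $\cE$ starting with $x$, we have $mH=X^\top X$ with $X=[\sqrt d\,b,\ \Gamma]$. Here $\Gamma$ is an $m\times d(n-1)$ standard real Gaussian matrix independent of $b$. By rotation invariance of $\Gamma$, the law of $X^\top X$ depends on the first column only through its length, which is $(1+o_P(1))\sqrt{dm}$. So up to $o_P(1)$ in norm, $H$ is distributed as a Gaussian sample covariance matrix with population covariance $\operatorname{diag}(d,1,\dots,1)$ and aspect ratio $1/\gamma<1$.

The spectral distribution of such a matrix tends to the Marchenko--Pastur law, and without a spike its extreme eigenvalues tend to the edges \cite{bai}. A single population eigenvalue $\ell>1+\gamma^{-1/2}$ moves only the top eigenvalue, to $\ell+\ell/(\gamma(\ell-1))$ \cite{bs}. For $\ell=2$ this is $2+2/\gamma=\Lambda(\gamma)$. Finally, the law of $H$ is invariant under real rotations of $x^\perp$. We may therefore take $u$ uniformly distributed on the unit sphere of $x^\perp$ and independent of $H$, which gives the last two limits.
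\end{IEEEproof}

\begin{alemma}\label{lem:fresh}
Let $B$ be a symmetric operator on $\cE$ determined by $a_2,\dots,a_m$, with $\|B\|\le L$ w.h.p. for a fixed $L$. Suppose that $g_1$ is independent of $a_2,\dots,a_m$ and that $b_1$ is bounded in probability. Then, uniformly in $y\in\HH$,
\[
\frac dm\,a_1^*BUy=\frac{\tr B}m\,y+o_P(1)|y|,\qquad\text{and w.h.p.}\quad [BUy]\le CL\sqrt m\,|y| .
\]
\end{alemma}

\begin{IEEEproof}
We have $Uy=g_1y+b_1(\Re y)x$. For fixed $y$ with $|y|=1$, the vector $\sqrt d\,g_1y$ has independent standard real coordinates in $x^\perp$. Hence $\frac dm\ip{Uy,BUy}=\frac1m\tr B+o_P(1)$. The adjoint of $U$ is $h\mapsto a_1^*h$, so polarization gives the first claim.

For the second claim it suffices to take $y=1$, and also $y=i$ if $d=2$. Condition on $a_2,\dots,a_m$. W.h.p. the seminorm $e\mapsto(\sum_{j\ge2}|a_j^*Be|^4)^{1/4}$ is $2L\sqrt m$-Lipschitz, and its mean at $e=g_1y$ is at most $CLm^{3/4}$. By Gaussian concentration it is w.h.p. at most $CLm^{3/4}$ at $g_1y$, and hence also at $Uy$. Finally $\|BUy\|\le2L\sqrt m$ w.h.p.
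\end{IEEEproof}

The last lemma passes from one measurement to the average over all of them.

\begin{alemma}\label{lem:average}
Fix $k$. Let $F(y,b)\ge0$ be Lipschitz in $y$ uniformly in $b$, with $F(0,b)=0$. Put
\[
Y=F(y_k,b_1)^2,\qquad Z=\frac1m\sum_{j=1}^mF(a_j^*h_k,b_j)^2 .
\]
If $\E[Y\mid\cF]\le t+o_P(1)$ for a constant $t$, then $Z\le t+o_P(1)$. If $\E[Y\mid\cF]\ge t-o_P(1)$, then $Z\ge t-o_P(1)$.
\end{alemma}

\begin{IEEEproof}
Let $Z'=\frac1m\sum_{j\ge2}F(a_j^*h_k',b_j)^2$, which is $\cF$-measurable. Both $Z$ and $Z'$ are bounded by a constant. By \eqref{eq:crude}, $Z-Z'=o_P(1)$ and $\E Y^2$ is bounded. The vector $h_k$ is a symmetric function of the independent, identically distributed vectors $a_j$. Therefore
\[
\E(Z-t)_+^2=\E\big[(Z-t)_+(Y-t)\big]=\E\big[(Z'-t)_+(\E[Y\mid\cF]-t)\big]+o(1)\le o(1).
\]
This proves the first claim. The second follows in the same way with $(t-Z)_+$.
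\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{wf} E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi, ``Phase retrieval via Wirtinger flow: Theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp. 1985--2007, 2015.
\bibitem{twf} Y.~Chen and E.~J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, vol.~70, pp. 822--883, 2017.
\bibitem{taf} G.~Wang, G.~B. Giannakis, and Y.~C. Eldar, ``Solving systems of random quadratic equations via truncated amplitude flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp. 773--794, 2018.
\bibitem{rwf} H.~Zhang, Y.~Zhou, Y.~Liang, and Y.~Chi, ``A nonconvex approach for phase retrieval: Reshaped Wirtinger flow and incremental algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~141, 2017.
\bibitem{paf} B.~Gao, X.~Sun, Y.~Wang, and Z.~Xu, ``Perturbed amplitude flow for phase retrieval,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020; arXiv:1904.10307.
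\bibitem{chlw} J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang, ``The global landscape of phase retrieval I: Perturbed amplitude models,'' arXiv:2112.07993.
\bibitem{ms} A.~Montanari and B.~Saeed, ``Topological trivialization in non-convex empirical risk minimization,'' arXiv:2602.14969.
\bibitem{mbb} A.~Maillard, T.~Bonnaire, and G.~Biroli, ``Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval,'' arXiv:2602.17779.
\bibitem{cpt} K.~A. Chandrasekher, A.~Pananjady, and C.~Thrampoulidis, ``Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective,'' arXiv:2109.09859.
\bibitem{ccm} M.~Celentano, C.~Cheng, and A.~Montanari, ``The high-dimensional asymptotics of first order methods with random data,'' arXiv:2112.07572.
\bibitem{cs} Y.~Chen and Y.~Shen, ``Learning single index model with gradient descent: Spectral initialization and precise asymptotics,'' arXiv:2509.23527.
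\bibitem{han} Q.~Han, ``Long-time dynamics and universality of nonconvex gradient descent,'' arXiv:2509.11426.
\bibitem{lww} K.~Liu, Z.~Wang, and L.~Wu, ``The local landscape of phase retrieval under limited samples,'' arXiv:2311.15221.
\bibitem{bbp} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol.~33, pp. 1643--1697, 2005.
\bibitem{bs} J.~Baik and J.~W. Silverstein, ``Eigenvalues of large sample covariance matrices of spiked population models,'' \emph{J. Multivariate Anal.}, vol.~97, pp. 1382--1408, 2006.
\bibitem{mwcc} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen, ``Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution,'' \emph{Found. Comput. Math.}, vol.~20, pp. 451--632, 2020.
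\bibitem{lsjr} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht, ``Gradient descent only converges to minimizers,'' in \emph{Proc. COLT}, 2016.
\bibitem{azs} K.~Ahn, J.~Zhang, and S.~Sra, ``Understanding the unstable convergence of gradient descent,'' in \emph{Proc. ICML}, 2022.
\bibitem{ver} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}. Cambridge Univ. Press, 2012.
\bibitem{bai} Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd~ed. Springer, 2010.
\end{thebibliography}
\end{document}
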